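# On the Number of Leaves Visited in Canonical Sliding-Midpoint kd-Trees with Data on a Flat

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kd-tree answers a nearest neighbor query by examining the leaf cells that meet the nearest neighbor ball. Maneewongvatana and Mount bounded the expected number of these cells by $O(d^{k+2})$ for the canonical sliding-midpoint tree, when the data lie on a $k$-flat in $\mathbf{R}^d$. We improve this bound. We assume that $k$ is fixed, that the data are independent samples with density bounded above and below on a convex region of the flat, and that the query lies in this region.

For every placement of the root cell we prove the bound $O(d^{k+1})$, and we show that some placements attain it. If the root is a sufficiently large cube placed at random, the bound falls to $O(d^{(2k+3)/5})$ in the Euclidean metric and to $O(d^{(k+1)/2})$ in every Minkowski metric. The Euclidean exponent is the best possible under these hypotheses. For almost every flat, the same upper bounds hold with an arbitrary root, provided that the query is uniform over a sufficiently large cube in the sampling region.

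**Keywords:** Nearest neighbor searching, kd-trees, intrinsic dimension, random shifts, expected-case analysis.

## 1 Introduction

Let $S$ be a set of $n$ *data points* in $\mathbf{R}^d$. The nearest neighbor problem asks for a data structure that quickly finds the point of $S$ closest to a given *query point* $q$. We measure distance in a Minkowski metric $L_p$, $1\le p\le\infty$. The kd-tree is a common solution because it is simple and uses linear space. Its query time depends heavily on the number of leaf cells that meet the *nearest neighbor ball*, the smallest ball about $q$ that contains a data point.

This number can be exponential in $d$, but kd-trees often do much better on data of low intrinsic dimension. Maneewongvatana and Mount [MM01] gave an explanation. They considered points drawn with bounded density from a $k$-dimensional affine subspace (a *$k$-flat*) and introduced the *canonical sliding-midpoint* splitting method. Their main theorem says that a ball of the typical nearest neighbor radius meets $O(d^{k+2})$ leaves in expectation. Their experiments showed much slower growth, with a fitted exponent of about $0.312k$. This leaves open both the correct exponent and the reason for the gap.

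We show that the answer depends on where the query lies relative to the root cell. Throughout, $k$ and the ratio of the density bounds are constants, and the query lies in the convex region from which the data are sampled. For an arbitrary root, the expected number of leaves is $O(d^{k+1})$, and this is tight.

Our main result is that such costly placements are rare. Suppose the root is chosen uniformly among the cubes of side $W$ that contain the sampling region, where $W$ is at least twice the sum of the side lengths of the region's bounding box. Then for every flat and every query, the expected number of leaves in the Euclidean metric is

$$O\big(d^{(2k+3)/5}\big).$$

For example, the bound for $k=6$ drops from $d^8$ to $d^3$. The splitting method is unchanged and the data are not rotated. We obtain an exponent of at most $(k+1)/2$ for every $L_p$, and we prove a matching lower bound for each $p\ge2$. These upper bounds hold for every $n$. They apply to the actual nearest neighbor ball and do not neglect boundary effects.

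The randomness may also come from the query. For almost every flat, the same bounds hold with any root when the query is uniform over a sufficiently large cube within the sampling region. How large the cube must be depends on the flat.

There are some limits to these results. Our lower bound for random roots uses a very large root and, for $k\ge 2$, a query at a corner of the sampling region. We do not claim that the exponent is tight for random queries. As in [MM01], we count only leaves, and our proofs do not cover the ordinary sliding-midpoint method.

Section 2 reviews earlier work, and Section 3 describes the tree. Section 4 contains the upper bounds and Section 5 the lower bounds.

## 2 Prior Work

The kd-tree is due to Bentley [Ben75]. Friedman, Bentley and Finkel [FBF77] analyzed its expected search cost for full-dimensional data in fixed dimension. Arya and Fu [AF03] analyzed approximate searching in sliding-midpoint trees with queries uniform in an enclosing cube. Recently, Bazzani and Dasgupta [BD26] proved nonasymptotic upper and lower bounds for median-split trees on full-dimensional data, and they list the case of low intrinsic dimension as open. For the tree and data model studied here, we know of no improvement on [MM01].

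Other structures are known to adapt to intrinsic dimension. Random projection trees [DF08] and randomly rotated kd-trees [Vem12] reduce cell diameters at a rate governed by the doubling dimension. Dasgupta and Sinha [DS13] bound the probability that a randomized partition tree misses the nearest neighbor. Under a growth condition on balls, the structure of Karger and Ruhl [KR02] and the cover tree [BKL06] use a number of distance computations that does not involve $d$. None of these results bounds the search cost of a tree that cuts along the given axes, which is our subject.

We borrow several ideas. From [MM01] we take the counting of cuts that meet the ball, the use of a hyperplane arrangement on the flat, and the observation that sliding into the ball obstructs further slides from the same side. Shifted grids are a standard tool in proximity problems; see, for example, [Ber93, AKS14]. The last step of Lemma 4.5 adapts Wieacker's computation of the expected number of vertices of the zero cell of a Poisson hyperplane tessellation (see [SW08, Chapter 10]).

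## 3 Background

Each node of a kd-tree has a *cell*, which is a closed axis-parallel box, and it stores some of the data points in that cell. The root's cell is a cube of side $W$. A node storing two or more points is split by an axis-orthogonal *cut*, and a node storing one point is a leaf. A hyperplane *crosses* a set if the set has points strictly on both sides of it.

A *scale* is a number $2^jW$ with $j\in\mathbf{Z}$. For each scale $s$, let $G_s$ be a grid of closed cubes of side $s$, chosen so that $G_s$ refines $G_{2s}$ and the root is a cube of $G_W$.

**Canonical sliding-midpoint:** The construction proceeds in *rounds* $s=W/2,W/4,\ldots$, each having $d$ *steps*. In step $i$ of round $s$, we split every current cell that stores at least two points and is crossed by a hyperplane of $G_s$ orthogonal to axis $i$. This is the *initial hyperplane* of the split. If it crosses the set of stored points, it becomes the cut, and the split is *proper*. Otherwise it *slides* toward the stored points until it touches one. The child on the side from which it came stores only that point, and is called a *peeled* leaf.

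In [MM01] the initial hyperplane is defined by bisecting the longest side of the smallest midpoint box enclosing the cell, with ties going to the lowest axis. This is the first hyperplane in the above order that crosses the cell, so the two descriptions agree.

A child that is not peeled lies on one side of the initial hyperplane. By induction we have the following.

**Grid property:** At the end of round $s$, every current cell storing at least two points lies in a cube of $G_s$.

A grid is *uniformly shifted* if its offsets along the $d$ axes are independent and uniform. All finer grids are then uniformly shifted as well.

**Random root:** Let $D$ be the region from which the data are sampled. Fix any $W$ that is at least twice the sum of the side lengths of the bounding box of $D$. Choose the root uniformly among the axis-parallel cubes of side $W$ containing $D$.

Equivalently, we shift $G_W$ uniformly and condition on the event that none of its hyperplanes meets the bounding box. This event has probability at least $1/2$. Coarser grids may be added by random choices so that they too are uniformly shifted before conditioning. Hence the expectation of a nonnegative function of the grids under a random root is at most twice its expectation under a uniform shift.

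## 4 Points on Arbitrary Flats

Let $F$ be any $k$-flat in $\mathbf{R}^d$, with $k\ge1$ and $d\ge2$, and let $D\subset F$ be a compact convex region of dimension $k$. The set $S$ consists of $n\ge2$ independent samples from a distribution $\nu$ on $D$ whose density lies between $c_1>0$ and $c_2$. Put $\Lambda=c_2/c_1$. The root always contains $D$. Constants in $O$-notation depend only on $k$ and $\Lambda$, and $C$ denotes an absolute constant that may change from line to line.

Let $B(q,r)$ be the closed ball of radius $r$ about $q\in D$. For $a\ge 1$, shrinking $D\cap B(q,ar)$ toward $q$ by the factor $a$ gives a subset of $D\cap B(q,r)$. Therefore

$$\nu(B(q,ar))\le\Lambda a^k\,\nu(B(q,r))\qquad(a\ge1).\tag{1}$$

Almost surely the data points are distinct, and none lies on a grid hyperplane that does not contain $F$. We assume this from now on.

Let $N(B)$ be the number of leaf cells that meet a ball $B$. Priority search [AMN+98] examines leaves in order of their distance from $q$, so it visits only leaves that meet the nearest neighbor ball. Our exponent is

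$$\gamma=\max\left\{\frac{pk+p+1}{2p+1},\ \frac{k+1}{p+1}\right\},$$

with $\gamma=(k+1)/2$ for $p=\infty$. We always have $1\le\gamma\le(k+1)/2$. The first term is the larger one when $p\ge2$, and it equals $(2k+3)/5$ when $p=2$.

The plan is to stop the construction at the end of a suitable round $s$ and to account for the leaves in three parts.

(1) Slides up to this time multiply the count by only $O(d)$, however deep the tree is.

(2) Proper splits are charged to grid cubes that meet $F$ and lie near $B$. Under a uniform shift there are $O((d/s)^{2k/3})$ of these in expectation, in the Euclidean case.

(3) Later leaves are charged to their data points. A distant point is unlikely to lie in a grid cube that meets $B$. For the relevant $s$, the expected Euclidean count is $O(s^k)$.

Balancing $d(d/s)^{2k/3}$ against $s^k$ gives $d^{(2k+3)/5}$.

Translate and scale so that $B$ is the unit ball about $q=0$. We use three quantities, none of which depends on the data.

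- $H_s$ is the number of hyperplanes of $G_s$ that meet $B$.
- $V_s$ is the union of the cubes of $G_s$ that meet $B$.
- $M_s$ is the number of cubes of $G_s$ that meet $F$ and lie in a cube of $G_{2s}$ that meets $B$.

Recall that $m$ hyperplanes divide $\mathbf{R}^k$ into at most $f_k(m)=\sum_{j=0}^k\binom mj$ open regions [Ede87]. Call a node a *fork* if both of its children meet $B$.

**Lemma 4.1.** *Let $s\ge3$. A downward path containing no peeled leaf has at most $3d$ forks that are split by the end of round $s$.*

**Proof** Fix an axis. The cut of a fork on this axis has its coordinate in $[-1,1]$. At most one hyperplane of $G_s$ has its coordinate in this interval, and it serves as an initial hyperplane at most once on the path.

At every other fork on this axis, the cut slides into $[-1,1]$ from outside. Suppose it comes from below. Then the lower face of the next cell on the path is in $[-1,1]$, so no later cell on the path is crossed by a hyperplane below $-1$. Thus there is at most one such slide from below, and likewise at most one from above. □

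**Lemma 4.2.** *For any scales $3\le s\le s'$,*

$$N(B)\le|S\cap V_s|+4d\Big(f_k(H_{s'})+\sum_{s\le t<s'}M_t\Big),$$

*where the sum is over scales $t$.*

**Proof** Let $T_s$ be the tree at the end of round $s$, or just the root if $s\ge W$. Consider a leaf of the final tree that meets $B$ and is not a terminal node of $T_s$. By the grid property it lies in a cube of $G_s$, so its data point is in $V_s$. The number of terminal nodes of $T_s$ meeting $B$ is one more than the number of forks split in $T_s$. It remains to count these forks.

Let $U_s$ be the subtree of $T_s$ formed by the nodes that meet $B$ and are not peeled. It contains every fork, and its nodes with two children are exactly the proper forks. If there are $b_s$ proper forks, then $U_s$ is a union of $b_s+1$ paths from the root. By Lemma 4.1, at most $1+3d(b_s+1)\le4d(b_s+1)$ terminal nodes of $T_s$ meet $B$.

Choose a stored point from each terminal node of $U_{s'}$. Any two of them are strictly separated by the cut at their lowest common ancestor. This ancestor is a proper fork, so its cut lies on a hyperplane of $G_{s'}$ that meets $B$ and does not contain $F$. The chosen points therefore lie in different regions of the arrangement that these hyperplanes induce on $F$. Hence $b_{s'}+1\le f_k(H_{s'})$.

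Next consider a round $t$. The tree $U_t$ arises from $U_{2t}$ by replacing each terminal node that is split in this round with a subtree. These subtrees have at least $b_t-b_{2t}$ terminal nodes in all. By the grid property, each subtree lies within a cube of $G_{2t}$ that meets $B$. Choose a stored point from each of their terminal nodes. As before, any two are strictly separated by a hyperplane of $G_t$, so they lie in different cubes counted by $M_t$. Thus $b_t-b_{2t}\le M_t$, and summing over $t$ completes the proof. □

Define the *cost* of $B$, for given grids and scales, by

$$\operatorname{cost}(B)=n\nu(V_s)+4d\Big(f_k(H_{s'})+\sum_{s\le t<s'}M_t\Big).$$

By Lemma 4.2 it bounds the expectation of $N(B)$ over the data. For balls of other radii it is defined by rescaling.

We now estimate the cost under a uniform shift. In the next three lemmas $p<\infty$. For $3\le s\le6d$, put

$$\theta=\frac p{p+1},\qquad\tau=\Big(\frac s{6d}\Big)^{1/(p+1)}\le1,\qquad\sigma=\max\{s,\ \tau d^{1/p}\}.$$

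For $x\in\mathbf{R}^d$, let $Z_i(x)$ be the distance from $0$ to the interval of $G_s$ on axis $i$ that contains $x_i$. The cube containing $x$ meets $B$ exactly when $\sum_iZ_i(x)^p\le1$, and in that case $\|x\|_\infty\le s+1\le2s$.

**Lemma 4.3.** *Let $G_s$ be uniformly shifted, $3\le s\le 6d$, and let $\psi(y)=\frac y{4s}\min\{y/2,1\}^p$. If $\|x\|_\infty\le2s$ and $J\subseteq\{1,\dots,d\}$, then*

$$\Pr\Big[\sum_{i\in J}Z_i(x)^p\le1\Big]\le\exp\Big(1-\sum_{i\in J}\psi(|x_i|)\Big).$$

*Moreover, for $0\le y\le2s$ we have $\psi(y)\le1/2$ and*

$$\psi(y)\ge\frac{\tau^py}{4s}-\frac1{12d},\tag{2}$$

$$\psi(y)\ge\frac1{12}\Big(\frac y{2\sigma}\Big)^p-\frac1{12d}.\tag{3}$$

**Proof** The $Z_i(x)$ are independent. With $y=|x_i|$, the variable $Z_i(x)$ has the distribution of $\max\{y-\eta,0\}$, where $\eta$ is uniform on $[0,s]$. So $Z_i(x)\ge y/2$ with probability at least $y/(2s)$. Since $1-e^{-u}\ge\frac12\min\{u,1\}$ for $u\ge0$,

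$$\mathbf{E}\,e^{-Z_i(x)^p}\le1-\psi(y)\le e^{-\psi(y)}.$$

The first claim follows by applying Markov's inequality to $\exp(-\sum_{i\in J}Z_i(x)^p)$. The bound $\psi\le1/2$ is immediate.

For the rest we use $s=6d\tau^{p+1}$. If $y\le2\tau$, the right sides of (2) and (3) are at most zero. If $y\ge2\tau$, then $\min\{y/2,1\}\ge\tau$, which gives (2). If $2\tau\le y\le2$, then

$$\psi(y)\ge\frac\tau{2s}\Big(\frac y2\Big)^p=\frac{(y/2)^p}{12d\tau^p}\ge\frac1{12}\Big(\frac y{2\sigma}\Big)^p.$$

If $2\le y\le2s$, then $\psi(y)=\frac12\cdot\frac y{2s}\ge\frac12(\frac y{2\sigma})^p$. This proves (3). □

**Lemma 4.4.** *Let $G_s$ be uniformly shifted, $3\le s\le6d$. For any measure $\nu$ satisfying (1),*

$$\mathbf{E}\,\nu(V_s)\le6\Lambda\,(24k^{1/p}\sigma)^k\,\nu(B).$$

**Proof** Let $\xi$ be an exponential random variable of mean one. By Lemma 4.3 and (3), every $x$ satisfies

$$\Pr[x\in V_s]\le\exp\Big(\frac{13}{12}-\frac1{12}\Big(\frac{\|x\|_p}{2\sigma}\Big)^p\Big)\le3\Pr\big[\|x\|_p\le24\sigma\xi^{1/p}\big].$$

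Integrating over $x$ and applying (1) gives

$$\mathbf{E}\,\nu(V_s)\le3\Lambda\nu(B)\big(1+(24\sigma)^k\,\mathbf{E}\,\xi^{k/p}\big).$$

By Jensen's inequality, $\mathbf{E}\,\xi^{k/p}\le(k!)^{1/p}\le k^{k/p}$. □

The next lemma uses two facts from convex geometry [Sch14]. First, let $A$ be a $d\times k$ matrix of rank $k$ with rows $a_i$. The zonotope $K=\sum_i[-a_i,a_i]$ has volume $2^k\sum_I|\det A_I|$, where $A_I$ ranges over the submatrices formed by $k$ rows. Second, the Blaschke–Santaló inequality says that an origin-symmetric convex body $K\subset\mathbf{R}^k$ and its polar satisfy $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\kappa_k^2$. Here $\kappa_k=\pi^{k/2}/\Gamma(1+k/2)$, and the duplication formula for $\Gamma$ gives $k!\,\kappa_k^2\le(2\pi)^k$.

**Lemma 4.5.** *If $G_{2t}$ is uniformly shifted and $3\le t\le3d$, then $\mathbf{E}\,M_t\le C^k(d/t)^{k\theta}$.*

**Proof** Put $s=2t$, and write $F=\{Au:u\in\mathbf{R}^k\}$. A cube counted by $M_t$ meets $F$ in a nonempty polytope. Let $x=Au$ be one of its vertices. There is a set $I$ of $k$ axes with $\det A_I\ne0$ such that $x$ lies on a hyperplane of $G_t$ for each axis in $I$.

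The shifts on the remaining axes are independent of those in $I$. So almost surely no such $x$ lies on a further hyperplane of $G_t$, and $x$ belongs to only $2^k$ cubes. Since the enclosing cube of $G_s$ meets $B$, we also have

$$\|x\|_\infty\le2s\qquad\text{and}\qquad\sum_{i\notin I}Z_i(x)^p\le1.\tag{4}$$

Fix $I$ and the shifts on its axes. The candidates for $u$ then form a translate of the lattice $tA_I^{-1}\mathbf{Z}^k$. Apply Lemma 4.3 to the other axes. Restoring the $k$ omitted values of $\psi$ changes the exponent by at most $k/2$. By (2), a candidate therefore satisfies (4) with probability at most

$$3e^{k/2}\exp(-\|Au\|_1/\beta),\qquad\text{where }\beta=4s/\tau^p.$$

Now average over the shifts in $I$. The lattice is translated uniformly and has $|\det A_I|/t^k$ points per unit volume. Hence

$$\mathbf{E}\,M_t\le3\Big(\frac{2\sqrt e}t\Big)^k\sum_I|\det A_I|\int_{\mathbf{R}^k}e^{-\|Au\|_1/\beta}\,du.$$

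The support function of the zonotope $K$ is $\|Au\|_1$, so the integral equals $k!\,\beta^k\operatorname{vol}(K^\circ)$. The sum of determinants equals $2^{-k}\operatorname{vol}(K)$. Their product is at most $(\pi\beta)^k$. Finally, $\beta/t=8(3d/t)^\theta$. □

**Lemma 4.6.** *Let $p<\infty$, $\mu=n\nu(B)$ and $s_0=d^{\,1-(\gamma-1)/(k\theta)}$. Let $s\le s'$ be scales with $s\in[3s_0,6s_0]$ and $s'\in[3d,6d]$. If $G_{s'}$ is uniformly shifted, then*

$$\mathbf{E}\operatorname{cost}(B)\le C^k\big(1+k^{k/p}\Lambda\mu\big)\,d^\gamma.$$

**Proof** Since $1\le\gamma\le(k+1)/2$ and $\theta\ge1/2$, we have $1\le s_0\le d$. Thus such scales exist, and the preceding lemmas apply.

Each axis independently contributes one hyperplane to $H_{s'}$ with probability $2/s'\le1/d$, and none otherwise. Therefore $\mathbf{E}f_k(H_{s'})\le\mathbf{E}\,2^{H_{s'}}\le(1+1/d)^d\le e$.

The bounds of Lemma 4.5 decrease geometrically in $t$, with ratio at most $2^{-1/2}$. So

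$$\sum_{s\le t<s'}\mathbf{E}\,M_t\le C^k(d/s_0)^{k\theta}=C^kd^{\gamma-1}.$$

For the remaining term we use Lemma 4.4 with

$$\sigma^k\le\max\big\{6^kd^{\,k-(\gamma-1)/\theta},\ d^{(k+1-\gamma)/p}\big\}\le6^kd^\gamma.$$

The last inequality holds because $(2p+1)\gamma\ge pk+p+1$ and $(p+1)\gamma\ge k+1$. □

We can now state the bounds for a fixed ball. The unit ball of [MM01] is normalized so that $\mu\le\Lambda$.

**Theorem 4.1.** *Let $S$ be sampled with bounded density from a convex region $D$ of a $k$-flat, as above, and build the canonical sliding-midpoint tree with any root cube containing $D$. If $B$ is an $L_p$ ball centered in $D$ and $\mu=n\nu(B)$, then $\mathbf{E}\,N(B)=O(d^{k+1}+\mu d^{k/p})$.*

**Proof** Take $s=s'\in[3,6]$. Then $H_s\le d$ and $V_s\subseteq B(q,7d^{1/p})$. By (1), $\operatorname{cost}(B)\le\Lambda\mu(7d^{1/p})^k+4df_k(d)$. □

**Theorem 4.2.** *Let $S$, $B$ and $\mu$ be as in Theorem 4.1, and build the tree with a random root as defined in Section 3. Then, in expectation over the data and the root,*

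$$\mathbf{E}\,N(B)=O\big((1+\mu)\,d^\gamma\big).$$

*In the Euclidean metric this is $O((1+\mu)d^{(2k+3)/5})$.*

**Proof** For $p<\infty$, apply Lemmas 4.2 and 4.6, with the factor of two from Section 3.

For $p=\infty$, let $p'=\log_2d$, and replace $B$ by the concentric $L_{p'}$ ball $B'$ of twice the radius. Then $B\subseteq B'\subseteq2B$, so $n\nu(B')\le2^k\Lambda\mu$. The exponent for $p'$ is at most $(k+1)/2$, and the constant in Lemma 4.6 is bounded independently of $p'$. □

**Corollary 4.1.** *For data as in Theorem 4.1 and any fixed query $q\in D$, the expected number of leaves meeting the nearest neighbor ball is $O(d^{k+1})$ for any root, and $O(d^\gamma)$ for a random root.*

**Proof** Let $B^*$ be the nearest neighbor ball. For $1\le j\le n$, let $B_j$ be the smallest ball about $q$ with $\nu(B_j)=j/n$, and let $B_0=\emptyset$. Let $B_j'$ be any Minkowski ball about $q$ containing $B_j$, chosen independently of the data. The first $B_j$ that contains a data point also contains $B^*$. Hence

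$$N(B^*)\le\sum_{j=1}^nN(B_j')\,\mathbf{1}[S\cap B_{j-1}=\emptyset].$$

Fix the grids and apply Lemma 4.2 to each term, writing $|S\cap V_s|$ as a sum over the $n$ samples. Any given $n-1$ samples all avoid $B_{j-1}$ with probability $(1-(j-1)/n)^{n-1}\le e^{-(j-1)/2}$, independently of the remaining sample. So in expectation over the data,

$$\mathbf{E}\,N(B^*)\le\sum_{j=1}^ne^{-(j-1)/2}\operatorname{cost}(B_j').\tag{5}$$

The proofs of the two theorems supply balls $B_j'$ of cost $O(jd^{k+1})$ and of expected cost $O(jd^\gamma)$, respectively. □

Finally we return to an arbitrary root and let the query be random. Call $F$ *irrational* if no nonzero integer vector is orthogonal to it. Each integer vector excludes a null set of orientations, so almost every flat is irrational. Let $v$ be the $k$-volume of a unit ball in $F$. As in [MM01], scale space so that $nc_1=1/v$.

**Theorem 4.3.** *For every irrational $k$-flat $F$ there is a number $w_0=w_0(F,p,\Lambda)$ with the following property. Let $S$ be sampled from $D\subset F$ as in Theorem 4.1, with $nc_1=1/v$, and build the tree with any fixed root cube containing $D$. Let $q$ be independent of $S$ and uniform over a $k$-dimensional cube $Q\subseteq D$ of side $w\ge w_0$. Then the expected number of leaves meeting the nearest neighbor ball is $O(d^\gamma)$.*

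**Proof** Fix $F$, $p$ and $\Lambda$. It suffices to show that every sequence of instances with $w\to\infty$ has a subsequence along which the upper limit of the expectation is $O(d^\gamma)$, with a constant depending only on $k$ and $\Lambda$.

Using the cost bound $O(jd^{k+1})$, choose $j_0$, independent of the instance, so that the terms of (5) with $j>j_0$ sum to at most one. Queries within distance $j_0$ of the relative boundary of $Q$ have probability tending to zero. By Corollary 4.1 their contribution also tends to zero.

For any other query and $j\le j_0$, the ball $B(q,j^{1/k})$ has $\nu$-measure at least $j/n$, so it contains $B_j$. Take this ball as $B_j'$, enlarged as in Theorem 4.2 if $p=\infty$, and choose its scales as in Lemma 4.6.

Let $g_j$ be its cost with $n\nu$ replaced by the larger measure $(\Lambda/v)\operatorname{vol}_k$ on all of $F$. This measure satisfies (1), so the proof of Lemma 4.6 shows that $g_j$ has mean $O(jd^\gamma)$ under a uniform shift.

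The value of $g_j$ depends only on $s'$, the ratio $s'/s$, and the position $z\in(\mathbf{R}/\mathbf{Z})^d$ of $q$ relative to $G_{s'}$. Pass to a subsequence on which, for each $j\le j_0$, the ratio is constant and $s'$ converges. The function $g_j$ is bounded. It is also upper semicontinuous in $(z,s')$, because the incidences defining $H$, $M$ and $V$ are closed conditions. (For the volume term, apply the reverse Fatou lemma.)

Let $h$ be a nonzero integer vector, and let $h_F\ne0$ be its projection onto the direction space of $F$. Some unit edge direction $e$ of $Q$ has $|h\cdot e|\ge\|h_F\|_2/\sqrt k$. Integrating along $e$ gives

$$\big|\mathbf{E}\exp(2\pi\mathrm{i}\,h\cdot z)\big|\le\frac{s'\sqrt k}{\pi w\|h_F\|_2}\longrightarrow0.$$

By Weyl's criterion, $z$ converges in distribution to a uniform point of the torus. By the portmanteau theorem, $\limsup\mathbf{E}\,g_j$ is at most the mean of $g_j$ under a uniform shift at the limiting scales, which is $O(jd^\gamma)$. Substituting into (5) completes the proof. □

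## 5 Points on Nearly Axis-Aligned Flats

We now show that Corollary 4.1 is tight, for arbitrary roots in every Minkowski metric and for random roots when $p\ge2$. In this section $k$ and $p$ are fixed and $d\to\infty$.

Each flat will be the image of a linear map $\varphi:\mathbf{R}^k\to\mathbf{R}^d$. The last $k$ coordinates of $\varphi(x)$ are $x_1,\dots,x_k$, and we call these axes *main*. For $i\le d-k$, coordinate $i$ is $\varepsilon x_j$, where $j\equiv i\pmod k$. We call this a *minor* axis of *class* $j$. The *position* of a hyperplane or face on a minor axis is its coordinate divided by $\varepsilon$. On a main axis it is the coordinate itself.

The data are the images of $n=\lceil8\operatorname{vol}(P)\rceil$ uniform samples from a convex region $P\subset\mathbf{R}^k$, and the query is the origin. Call the sample *clear* if it avoids $[-1,1]^k$. For our regions this has probability bounded below by a positive constant. It implies that the nearest neighbor ball contains the unit ball.

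Put $\lambda=d^{1/k}$. By a Chernoff bound, a cube of side $\lambda$ in $P$ contains at least $5d$ samples, except with probability at most $e^{-d/2}$.

Let $Y$ be an open cube of this kind whose image is crossed by none of the initial hyperplanes used so far. The *track* of $Y$ is the path from the root that follows the side of $Y$ at each proper split and avoids the peeled leaf at each slide. A track loses at most one sample of $Y$ per split.

**Theorem 5.1.** *Fix $k\ge1$ and $1\le p\le\infty$. For all large $d$ there is a $k$-flat such that, for every convex sampling region containing a sufficiently large neighborhood of the query, and with data sampled as above, some root cube makes the expected number of leaves meeting the nearest neighbor ball $\Omega(d^{k+1})$.*

**Proof** Let $\varepsilon=d^{-4}$, $m=\lfloor(d-k)/(2k)\rfloor$ and $P\supseteq[-d\lambda,d\lambda]^k$. Take a root whose center has position $\lceil i/k\rceil\lambda$ on each minor axis $i$, and which is large enough to contain $\varphi(P)$.

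Divide $[0,m\lambda]^k$ into $m^k$ cubes of side $\lambda$. With probability bounded away from zero, the sample is clear and each cube contains at least $5d$ samples. Assume this.

The first $km$ steps use the positions $\lambda,2\lambda,\dots,m\lambda$ in every class. After these steps the $m^k$ tracks are at different nodes, and every sample stored at those nodes has $x_j\le m\lambda$ for all $j$. The next $km$ steps use positions above $m\lambda$. Each of them therefore peels a leaf from every track.

Consider one such leaf, and a point of the corresponding cube stored at its parent. Move that point along the splitting axis onto the cut, whose position is in $[0,m\lambda]$. Then set its main coordinates to zero. The result lies in the leaf, since no main axis has yet been cut. Its norm is at most $d\varepsilon m\lambda\le1/d$. Thus $km^{k+1}=\Omega(d^{k+1})$ leaves lie within distance $1/d$ of the query. □

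The sampling region here may be an arbitrarily large cube centered on the query, and the leaves found also meet the normalized unit ball of [MM01]. So $k+1$ is the exact exponent for their main theorem.

**Theorem 5.2.** *Fix $k\ge1$ and $2\le p\le\infty$. For all large $d$ there are a $k$-flat, a uniform distribution on a convex region $D$ of it, a sample size $n$, a query $q\in D$ and a root size $W$ such that, with a random root, the expected number of leaves meeting the nearest neighbor ball is $\Omega(d^\gamma)$.*

**Proof** Suppose first that $k\ge2$. Set

$$R=d^{(\gamma-1)/k},\qquad s=\lambda R,\qquad\varepsilon=R/d,\qquad w=\lambda d=s/\varepsilon,\qquad P=[0,w]^k.$$

Substituting the value of $\gamma$ shows that $d^{1/5}\le R\le d^{1/2}$ and $R^{1/p}\varepsilon s=1$.

Let $W=2^hs$ and $s^*=2^{\lfloor h/2\rfloor}s$, with $h$ sufficiently large in terms of $d$. The event on which the random root is conditioned then has probability $1-o(1)$, so we may work with a uniform shift.

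On a minor axis $i$, the hyperplanes of $G_s$ have positions spaced $w$ apart. Let $y_i$ be the position in $[0,w)$. Call the axis *early* if this hyperplane belongs to $G_{2s}$, and *late* otherwise. The $y_i$ are uniform, each axis is early with probability $1/2$, and all of these choices are independent.

Each of the following events has probability $1-o(1)$. For the first this follows from the choice of $h$, and for the others from Chernoff bounds.

(a) No hyperplane of $G_{s^*}$ meets the bounding box of $\varphi(P)$, and every face of the root is farther than $s^*$ from this box.

(b) For each $j$, more than $2d$ samples have $x_j\le1/\lambda$, and more than $2d$ have $x_j\ge3w/4$. (The first count has mean at least $8w^{k-1}/\lambda\ge8d$.)

(c) Every cube of the lattice $\lambda\mathbf{Z}^k$ within $[0,s/2]^k$ contains at least $5d$ samples.

(d) At most $R$ minor axes have $y_i\le s/2$, and at least $d/5$ late axes have $y_i\in(w/4,3w/4)$. (The means are at most $R/2$ and exactly $(d-k)/4$.)

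We need one more event. It has probability bounded away from zero and is independent of the shifts on the minor axes.

(e) The sample is clear, and no hyperplane of $G_s$ on a main axis has its position in $[0,s/2]$.

Consider the intervals $(a\lambda,(a+1)\lambda)$ for integers $0\le a\le R/2-2$. Call one *good* for class $j$ if it contains no $y_i$ of that class, while the next interval contains an early $y_i$ of that class. For a class with $m$ axes this has probability

$$\Big(1-\frac1d\Big)^m-\Big(1-\frac3{2d}\Big)^m\longrightarrow e^{-1/k}-e^{-3/(2k)}>0.$$

A *good cube* is a product of good intervals, one for each class. Let $X$ be the number of good cubes. The classes are independent, so $\mathbf{E}X=\Omega(R^k)$. Since $X\le R^k$ always, it follows that

$$\mathbf{E}\big[X\cdot\mathbf{1}[\text{(a)–(e) hold}]\big]=\Omega(R^k).$$

We show that under (a)–(e), at least $dX/5$ leaves meet the unit ball. This suffices, since $dR^k=d^\gamma$.

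*The rounds through $s^*$.* By (a), all splits in these rounds are slides. By (a) and the grid property, each face of the root must move. It moves only once, because afterwards no hyperplane of $G_{s^*}$ separates it from the data. Thus exactly $2d$ points are peeled. By (b), each lower face of the remaining cell has its position in $[0,1/\lambda]$, and each upper face has its position in $[3w/4,w]$.

*The rounds through $2s$.* No hyperplane of $G_s$ crosses the image of a good cube $Y$, so the track of $Y$ is defined through round $s$. After round $s^*$ and through round $s$, it undergoes at most one split on each minor axis and at most $2+\log_2(w/s)$ on each main axis. In all it undergoes at most $4d$ splits, so by (c) it always retains at least $d$ samples of $Y$.

At the end of round $2s$, the track's cell therefore lies in the cube of $G_{2s}$ containing $\varphi(Y)$. The early hyperplanes in the definition of a good interval now have two consequences. Different good cubes have tracks at different nodes, and every sample stored at these nodes lies in $[0,s/2]^k$.

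*Round $s$.* Take a late axis with $y_i\in(w/4,3w/4)$. No split on this axis has occurred since round $s^*$, so its hyperplane crosses the cell of every track. It lies above all the stored points, because $w/4>s/2$. It therefore slides downward and peels a leaf. By (d) we obtain at least $dX/5$ distinct leaves.

The point of such a leaf nearest the origin is its lower corner. Along a track, a lower face moves only when the initial hyperplane lies below the retained samples of $Y$. By (d) and (e), this happens on at most $R$ axes after round $s^*$, all of them minor. On these axes, and on the axis of the final slide, the lower face of the leaf has position at most $s/2$. On every other axis its position is at most $1/\lambda$. Since $\varepsilon\le d^{-1/2}$ and $p\ge2$, the lower corner has norm at most

$$(R+1)^{1/p}\,\frac{\varepsilon s}2+\frac{k+\varepsilon d^{1/p}}\lambda=\frac12+o(1).$$

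This proves the theorem for $k\ge2$.

For $k=1$ we have $\gamma=1$. Take $P=[-d,d]$ and $\varepsilon=d^{-2}$, and take $s^*$ and $W/s^*$ large enough that (a) holds with probability $1-o(1)$. With probability bounded away from zero, the sample is also clear and has more than $2d$ points on each side of the origin. The rounds through $s^*$ then peel $2d-2$ leaves on minor axes. Each contains the value $0$ on the main axis, and a value of magnitude at most $\varepsilon d$ on every minor axis. Each therefore meets the unit ball. □

## References

[AF03] S. Arya and H.-Y. A. Fu. Expected-case complexity of approximate nearest neighbor searching. *SIAM J. Comput.*, 32(3):793–815, 2003.

[AKS14] D. Aiger, H. Kaplan, and M. Sharir. Reporting neighbors in high-dimensional Euclidean space. *SIAM J. Comput.*, 43(4):1363–1395, 2014.

[AMN+98] S. Arya, D. M. Mount, N. S. Netanyahu, R. Silverman, and A. Y. Wu. An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *Journal of the ACM*, 45:891–923, 1998.

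[BD26] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

[Ben75] J. L. Bentley. Multidimensional binary search trees used for associative searching. *Communications of the ACM*, 18(9):509–517, 1975.

[Ber93] M. Bern. Approximate closest-point queries in high dimensions. *Inform. Process. Lett.*, 45:95–99, 1993.

[BKL06] A. Beygelzimer, S. Kakade, and J. Langford. Cover trees for nearest neighbor. In *Proc. 23rd Internat. Conf. Machine Learning*, 2006.

[DF08] S. Dasgupta and Y. Freund. Random projection trees and low dimensional manifolds. In *Proc. 40th ACM Sympos. Theory Comput.*, 2008.

[DS13] S. Dasgupta and K. Sinha. Randomized partition trees for exact nearest neighbor search. arXiv:1302.1948, 2013.

[Ede87] H. Edelsbrunner. *Algorithms in Combinatorial Geometry*. Springer-Verlag, 1987.

[FBF77] J. H. Friedman, J. L. Bentley, and R. A. Finkel. An algorithm for finding best matches in logarithmic expected time. *ACM Trans. Math. Software*, 3(3):209–226, 1977.

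[KR02] D. R. Karger and M. Ruhl. Finding nearest neighbors in growth-restricted metrics. In *Proc. 34th ACM Sympos. Theory Comput.*, 2002.

[MM01] S. Maneewongvatana and D. M. Mount. On the efficiency of nearest neighbor searching with data clustered in lower dimensions. Technical Report CS-TR-4209 (UMIACS-TR-2001-05), University of Maryland, 2001.

[Sch14] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Cambridge University Press, 2nd edition, 2014.

[SW08] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer-Verlag, 2008.

[Vem12] S. Vempala. Randomly-oriented k-d trees adapt to intrinsic dimension. In *Proc. FSTTCS*, 2012.
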